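\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax learning rates with heavy-tailed losses\\ and several risk minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh, Ho, Nguyen and Nguyen obtained learning rates $n^{-\beta}$, $\beta<(1-2\sqrt{d/r})/(2-\gamma)$, for loss classes of dimension $d$ that have an $L^r$ envelope and satisfy a multi-scale Bernstein condition with power $\gamma$.
We show that for every $r>1$, an estimator based on asymmetric trimming has, with probability $1-\delta$, excess risk of order at most
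\[
\Big(\frac{m}{\log(2m)}\cdot\frac{d\log n+\log(1/\delta)}{n}\Big)^{1/(2-\gamma)},
\]
where $m$ is the number of risk minimizers used in the condition.
The factor $m/\log(2m)$ is absent for bounded losses.
We prove that it is unavoidable exactly when $r(1-\gamma)<2-\gamma$, up to a value of $m$ at which the rate saturates with exponent $r/(r+2-\gamma)$.
Under mild restrictions on the parameters, our bounds determine the minimax rate up to a constant, jointly in $n$, $d$, $\delta$ and $m$.
We also give the worst-case rate of empirical risk minimization and an application to $k$-means clustering with two moments.
\end{abstract}

\section{Introduction}

For bounded losses on a parametric class, a Bernstein condition with power $\gamma$ lets empirical risk minimization (ERM) learn at the rate $n^{-1/(2-\gamma)}$, up to a logarithm.
\citet{dinh} asked how much of this survives when the envelope of the loss has only $r$ moments.
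They introduced the multi-scale Bernstein condition, in which the class is cut into pieces and each piece is compared with its own risk minimizer.
This suits non-convex problems such as clustering, where the optimum need not be unique.
Their main result (Theorem 3.3 there) gives ERM every rate $n^{-\beta}$ with
\begin{equation}\label{old}
\beta<\frac{1-2\sqrt{d/r}}{2-\gamma},
\end{equation}
where $d$ is the entropy dimension and $\gamma$ is the smallest Bernstein power.
It requires $r>4d$, and its constant is polynomial in $1/\delta$.

Two lines of work bear on this bound.
Local maximal inequalities \citep{vdvw,cck} give a better exponent for ERM, which still depends on $r$.
Robust procedures based on pairwise comparisons give fast rates with logarithmic dependence on $1/\delta$ \citep{lugosi,lecue,chinot,mathieu,oliveira,mendelson}, but their analyses compare all hypotheses with a single minimizer.
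With several minimizers, robust comparisons can form cycles, and no minimizer need win all of its comparisons.
To our knowledge, the best possible rate under the multi-scale condition was not known.

We determine this rate.
Our estimator compares two hypotheses by a trimmed mean of their loss difference, and removes many more large values than small ones.
The asymmetry rules out short cycles.
For a fixed number $m$ of minimizers, the estimator attains the exponent $1/(2-\gamma)$ for every $r>1$, with logarithmic dependence on $1/\delta$ (Corollary~\ref{cor}).
Its bound contains a factor $m/\log(2m)$.
Our main theorem (Theorem~\ref{minimax}) shows that under heavy tails every estimator must pay this factor, and finds the point at which the price stops growing.
For comparison, we show that the exact exponent of ERM is $\min\{1/(2-\gamma),1-1/r\}$ (Theorem~\ref{erm}).
Finally, we obtain the rate $\log(n/\delta)/n$ for $k$-means clustering of a source with finite variance.

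\section{Mathematical framework}

Let $Z_1,\dots,Z_n$ be independent with law $P$ on $\mc Z$, and let $P_n$ be their empirical measure.
Each hypothesis $f\in\mc F$ has a non-negative integrable loss $\ell(f)=\ell(\cdot,f)$.
We write
\[
\mc G=\{\ell(f):f\in\mc F\},\qquad \mc H=\{g-g':g,g'\in\mc G\},\qquad
\mc E(f)=P\ell(f)-\inf_{f'}P\ell(f').
\]
The $L_p(P)$ norm is $\|\cdot\|_p$, the $L_2(Q)$ norm is $\|\cdot\|_Q$, and $\mc N$ denotes covering numbers.
We assume that every member of $\mc G$ is the pointwise limit of a sequence from one countable subclass.
Estimators take values in $\mc F$ and may be randomized.

\begin{Assumption}[Multi-scale Bernstein condition]\label{A1}
There are a finite partition $\mc F=\bigcup_{i\in I}\mc F_i$, constants $B_i>0$ and $\gamma_i\in(0,1]$, and risk minimizers $f_i^*$ such that
\[
\|\ell(f)-\ell(f_i^*)\|_2^2\le B_i\,\mc E(f)^{\gamma_i}\qquad\text{for all } f\in\mc F_i .
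\]
We call $f_i^*$ the anchor of $f\in\mc F_i$. At most $m$ of the functions $\ell(f_i^*)$ are distinct.
\end{Assumption}

\begin{Assumption}[Entropy]\label{A2}
There are $d\ge1$ and a measurable $F:\mc Z\to[0,\infty)$ such that $|h|\le F$ for all $h\in\mc H$ and
\[
\log\mc N(\epsilon\|F\|_Q,\mc G,L_2(Q))\le d\log(e/\epsilon)
\]
for all $\epsilon\in(0,1]$ and all finitely supported probability measures $Q$.
\end{Assumption}

\begin{Assumption}[Integrability]\label{A3}
$\|F\|_r\le W$ for some $r>1$ and $W\ge1$.
\end{Assumption}

Assumption~\ref{A1} is that of \citet{dinh}, with the number of anchors made explicit.
The partition and the anchors depend on $P$ and are unknown to the learner.

Their entropy bound is $\mc C\log(K/\epsilon)$ at the unnormalized radius $\epsilon$.
It implies Assumption~\ref{A2} with $d=\mc C$ and $F=\max\{K,\sup_{g\in\mc G}g\}$, so all our upper bounds hold under their hypotheses, with $W+K$ in place of $W$.
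Applied literally to point masses, their bound would force $|h|\le2K$, which excludes their clustering example.
We therefore use the usual normalized form, which VC-subgraph classes satisfy. Our lower bounds refer to this form.

Throughout, $\delta\in(0,1)$ and
\[
L=d\log n+\log(1/\delta),\qquad \psi(x)=\max_{i\in I}(B_ix)^{1/(2-\gamma_i)}.
\]
Unless stated otherwise, $c$ is an absolute constant and $c_r$ depends only on $r$. Their values may change from line to line.
We often use Chernoff's bound: a sum $S$ of independent indicators with $\E S\le s$ satisfies
\begin{equation}\label{chernoff}
\PP(S\ge x)\le(es/x)^x\qquad(x>0).
\end{equation}
We also quote four known results. The first is used in the lower bounds, and the others only for ERM.

\begin{Lemma}\label{known}
\begin{itemize}
\item[(a)] \citep{haussler} The indicators of a class of sets of VC dimension at most $D$, $D\ge1$, have $L_2(Q)$ entropy at most $cD\log(e/\epsilon)$ at radius $\epsilon\le1$, for every $Q$.
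\item[(b)] \citep[Corollary 5.1]{cck} Let $\mc V$ be a countable class with envelope $G\le U$ and $\sup_Q\mc N(\epsilon\|G\|_Q,\mc V,L_2(Q))\le(A/\epsilon)^D$ for $\epsilon\le1$, where $A\ge e$ and $D\ge1$. If $s>0$, $\sup_{\mc V}\|h\|_2\le s\le\|G\|_2$ and $\lambda=\log(A\|G\|_2/s)$, then
\[
\E\sup_{h\in\mc V}|(P_n-P)h|\le c\big(s\sqrt{D\lambda/n}+UD\lambda/n\big).
\]
\item[(c)] \citep{bousquet} If $|h|\le U$ and $\|h\|_2\le s$ on a countable class, then $S=\sup_h|(P_n-P)h|$ satisfies $S\le2\E S+c(s\sqrt{x/n}+Ux/n)$ with probability at least $1-e^{-x}$.
\item[(d)] \citep{bahr,fuk} If $\|Y\|_r\le W$ with $r>1$, then with probability at least $1-\delta$,
\[
n(P_n-P)Y\le c_rW(n/\delta)^{1/r}+c_r\sqrt{nPY^2\log(e/\delta)}.
\]
The last term is omitted when $r\le2$.
\end{itemize}
\end{Lemma}

\section{Minimax learning rates with heavy-tailed losses}

We first bound an asymmetrically trimmed mean from below, uniformly over loss differences.
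A combinatorial argument then shows that some hypothesis loses none of its comparisons by much, and the two facts give the upper bounds.
For the lower bound we arrange $m$ minimizers along a cycle.

\subsection{Preliminaries}

The lemmas of this subsection are proved in the Appendix.
For integers $a,b$ with $2\le2a\le b<n$, and $x\in\mathbb R^n$ with ordered entries $x_{(1)}\le\dots\le x_{(n)}$, let
\[
T_{a,b}(x)=\frac1n\sum_{i=a+1}^{n-b+a}x_{(i)} .
\]
Thus $b$ entries are removed: the $a$ smallest and the $b-a$ largest.
For a function $h$, we write $T_{a,b}(h)$ for the value at $(h(Z_1),\dots,h(Z_n))$.

\begin{Lemma}\label{det}
\begin{itemize}
\item[(i)] $|T_{a,b}(x)-T_{a,b}(y)|\le\|x-y\|_\infty$.
\item[(ii)] If $1\le a'\le a$ and $x,y$ differ in at most $a-a'$ entries, then $T_{a,b}(x)\ge T_{a',b}(y)$.
\item[(iii)] If $x^1+\dots+x^J=0$ and $Ja\le b$, then $\sum_{j}T_{a,b}(x^j)\le0$.
\item[(iv)] If $|S_0|=b-a$ and $|x_i|\le U$ for $i\notin S_0$, then $nT_{a,b}(x)\le\sum_{i\notin S_0}x_i+aU$.
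\end{itemize}
\end{Lemma}

\begin{Lemma}\label{single}
If $X_1,\dots,X_n$ are independent and $n^{-1}\sum_i\E X_i^2\le\sigma^2$, then
\[
\PP\Big(T_{a,b}(X)<\frac1n\sum_i\E X_i-6\sigma\sqrt{b/n}\Big)\le2(a/b)^a .
\]
\end{Lemma}

\begin{Lemma}\label{young}
If $f\in\mc F_i$, $K\ge1$ and $x>0$, then under Assumption~\ref{A1},
\[
K\|\ell(f)-\ell(f_i^*)\|_2\sqrt x\le\mc E(f)/2+2K^2\psi(x).
\]
\end{Lemma}

The last lemma verifies the entropy condition in our examples.

\begin{Lemma}\label{entropy}
There is an absolute constant $d_0\ge1$ with the following property. If $|h|\le F$ on $\mc H$, then Assumption~\ref{A2} holds in each of these cases.
\begin{itemize}
\item[(i)] For some $\rho\in(0,1]$, $|h|\le\rho F$ on $\mc H$ and $\log|\mc G|\le d\log(1/\rho)$.
\item[(ii)] For a fixed function $g_0$, set $E$ and number $A>0$ with $F\ge A\one_E$, all losses except possibly one have the form $g_0+A\one_E(s+\one_S-\one_{S'})$. Here $|s|\le1$, and $S,S'$ range over classes of VC dimension at most $D$, where $1\le D\le d/d_0$.
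\end{itemize}
\end{Lemma}

\subsection{Uniform analysis of the trimmed loss}

The bound $(a/b)^a$ in Lemma~\ref{single} improves as the trimming becomes more asymmetric.
To keep this gain uniformly over $\mc H$, we symmetrize with a ghost sample much larger than $n$, a device due to \citet{devroye}.

\begin{Theorem}\label{uniform}
There is an absolute constant $c_0\ge2$ such that the following holds. Suppose that Assumptions~\ref{A2} and~\ref{A3} hold and that
\begin{equation}\label{ab}
2\le2a\le b<n,\qquad a\log(b/a)\ge c_0L .
\end{equation}
Then, with probability at least $1-\delta/2$,
\[
T_{a,b}(h)\ge Ph-13\|h\|_2\sqrt{b/n}-18W/n^2\qquad\text{for all }h\in\mc H .
\]
\end{Theorem}

\begin{proof}
Condition \eqref{ab} forces $a\ge2$, so $a'=\lfloor a/2\rfloor\ge a/3$.
Put $T'=T_{a',b}$, $s=\sqrt{b/n}$, $M=Wn^2$, $\eta=W/n^2$ and $\bar{\mc H}=\{h\one_{F\le M}:h\in\mc H\}$.

\emph{Truncation.}
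Markov's inequality gives $P(F>M)\le n^{-2}$.
Hence, outside an event of probability $\binom n{a'}n^{-2a'}\le(a/b)^{a/3}$, fewer than $a'$ observations have $F>M$.
In that case $T_{a,b}(h)\ge T'(h\one_{F\le M})$ for all $h$, by Lemma~\ref{det}(ii).
By Cauchy--Schwarz, $Ph\one_{F\le M}\ge Ph-\|h\|_2/n$.
Since $1/n\le s$, it remains to bound the probability of
\[
\Omega=\{\exists u\in\bar{\mc H}:\ T'(u)<Pu-12s\|u\|_2-18\eta\}.
\]
By bounded convergence we may take $\bar{\mc H}$ countable.

\emph{Symmetrization.}
Let $N=n^8$, so that $M/\sqrt N=\eta$.
Extend the sample to an i.i.d.\ array $(Z_{ij})_{i\le n,j\le N}$ with $Z_{i1}=Z_i$, and let $Q$ be the empirical measure of the array.
Condition on a sample in $\Omega$, and fix a function $u$ that witnesses this.

The first column contributes at most $2M/N\le2\eta$ in absolute value to $Qu-Pu$. The other columns contribute a centered variable with variance at most $\eta^2$.
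So $Qu\ge Pu-4\eta$ with probability at least $3/4$.
The first column contributes at most $\eta^2$ to $Qu^2$, so by Markov's inequality $\|u\|_Q\le2\|u\|_2+\eta$ with probability at least $3/4$.
Therefore $\PP(\Omega)\le2\PP(\Omega')$, where
\[
\Omega'=\{\exists u\in\bar{\mc H}:\ T'(u)<Qu-6s\|u\|_Q-8\eta\}.
\]
The probability of $\Omega'$ is unchanged if $T'$ is evaluated at $(Z_{iJ_i})_{i\le n}$, where the $J_i$ are independent, uniform on $\{1,\dots,N\}$ and independent of the array.
We make this replacement and condition on the array.

\emph{A finite net.}
All members of $\bar{\mc H}$ vanish outside $\{0<F\le M\}$.
On the array points in this set, apply Assumption~\ref{A2} to the measure with weights proportional to $F^{-2}$.
Each $g\in\mc G$ then has a center $g'$ with $\sum((g-g')/F)^2\le\epsilon^2nN$, and so $|g-g'|\le\epsilon\sqrt{nN}M$ at all these points.
Take $\epsilon=n^{-9}/2$ and form differences of centers.
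This gives an $\eta$-net $\mc V$ of $\bar{\mc H}$ for the supremum norm on the array, with $\log|\mc V|\le2d\log(2en^9)$.

On $\Omega'$, Lemma~\ref{det}(i) shows that some $v\in\mc V$ has $T'(v)<Qv-6s\|v\|_Q$.
The variables $v(Z_{iJ_i})$ are conditionally independent, with average mean $Qv$ and average second moment $\|v\|_Q^2$.
By Lemma~\ref{single}, $\PP(\Omega')\le2(2en^9)^{2d}(a/b)^{a/3}$.
The total failure probability is thus at most $5(2en^9)^{2d}e^{-c_0L/3}$, which is at most $\delta/2$ for large $c_0$.
\end{proof}

\subsection{Fast learning rates by asymmetric trimming}

Define
\[
\Phi(f)=\sup_{f'\in\mc F}T_{a,b}\big(\ell(f)-\ell(f')\big),
\]
and let $\tilde f_{a,b}$ be any hypothesis with $\Phi(\tilde f_{a,b})\le\inf\Phi+n^{-2}$.
By Lemma~\ref{det}(i), it can be chosen measurably from a countable subclass.

\begin{Theorem}\label{upper}
Suppose that Assumptions~\ref{A1}--\ref{A3} and \eqref{ab} hold. With probability at least $1-\delta$,
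\begin{align}
\mc E(\tilde f_{a,b})&\le c\,\psi(b/n)+cW/n^2&&\text{if }b\ge2ma,\label{up1}\\
\mc E(\tilde f_{a,b})&\le c\,\psi(b/n)+cW(n/b)^{1/r}a/n&&\text{for every }m.\label{up2}
\end{align}
\end{Theorem}

\begin{proof}
Write $T=T_{a,b}$ and $\Delta=338\psi(b/n)+18W/n^2$, and denote the anchor of $f$ by $f^\circ$.
On the event of Theorem~\ref{uniform}, Lemma~\ref{young} gives
\begin{equation}\label{anchor}
T\big(\ell(f)-\ell(f^\circ)\big)\ge\mc E(f)/2-\Delta\qquad\text{for all }f\in\mc F .
\end{equation}
Thus $\mc E(f)\le2\Phi(f)+2\Delta$, and it suffices to bound $\inf\Phi$.

Let $b\ge2ma$, and suppose that $\Phi(f)>\Delta$ for every $f$.
Start from an anchor $f_1$. Given $f_j$, choose $f_j'$ with $T(\ell(f_j)-\ell(f_j'))>\Delta$, and let $f_{j+1}$ be the anchor of $f_j'$.
By \eqref{anchor},
\[
T\big(\ell(f_j)-\ell(f_j')\big)+T\big(\ell(f_j')-\ell(f_{j+1})\big)>0 .
\]
There are indices $j_0<j_1\le m+1$ with $\ell(f_{j_0})=\ell(f_{j_1})$.
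Summing over $j_0\le j<j_1$, we obtain at most $2m$ functions whose sum is zero and whose trimmed means have a positive sum.
This contradicts Lemma~\ref{det}(iii). Hence $\inf\Phi\le\Delta$, which proves \eqref{up1}.

For \eqref{up2}, let $U=W(2e^3n/b)^{1/r}$.
By \eqref{chernoff}, outside an event of probability $e^{-b}\le\delta/2$, fewer than $b/2$ observations have $F>U$.
Include their indices in a set $S_0$ of size $b-a$.
Lemma~\ref{det}(iv) gives
\[
n\Phi(f)\le\sum_{i\notin S_0}\ell(Z_i,f)-\inf_{f'}\sum_{i\notin S_0}\ell(Z_i,f')+aU ,
\]
so $\inf\Phi\le aU/n$. This term also absorbs $W/n^2$.
\end{proof}

\begin{Corollary}\label{cor}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. Let $a=\lceil c_0L/\log(2m)\rceil$ and $b=2ma$. If $b<n$, then with probability at least $1-\delta$,
\[
\mc E(\tilde f_{a,b})\le c\max_{i\in I}\Big(B_i\,\frac{m}{\log(2m)}\cdot\frac{d\log n+\log(1/\delta)}{n}\Big)^{1/(2-\gamma_i)}+\frac{cW}{n^2}.
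\]
\end{Corollary}

\begin{proof}
Condition \eqref{ab} holds. Since $2m<n$, we have $a\le2c_0L/\log(2m)$. Now apply \eqref{up1}.
\end{proof}

\begin{Remark}
This estimator uses only $\delta$ and upper bounds on $d$ and $m$. It does not use $B_i$, $\gamma_i$, $F$, $W$ or $r$.
The proof of \eqref{up1} needs only $PF\le W$.
\end{Remark}

\subsection{The minimax rate}

In this subsection all pieces have the same parameters $(B_i,\gamma_i)=(B,\gamma)$.
Since $\mc E\le W$, Assumption~\ref{A1} can always be put in this form with $\gamma=\min_i\gamma_i$.
Fix $B,\gamma,W,r$ and a number $\zeta\in(0,1)$.
The threshold $n_0$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on these five numbers.
Define
\[
\mc R(n,d,\delta,m)=\sup_{(\mc F,\ell,F)}\ \inf_{\hat f}\ \sup_P\ \inf\{x:\PP(\mc E(\hat f)>x)\le\delta\}.
\]
The first supremum is over problems satisfying Assumption~\ref{A2}. The second is over laws satisfying Assumptions~\ref{A1} and~\ref{A3}.
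Put
\[
\kappa=\frac1{2-\gamma},\qquad \nu=\kappa-1+\frac1r,\qquad
\bar m=\begin{cases}\big\lceil(n\log n/L)^{\nu/(1+\nu)}\big\rceil,&\nu>0,\\ 1,&\nu\le0.\end{cases}
\]
Note that $\nu>0$ if and only if $r(1-\gamma)<2-\gamma$, which always holds for $\gamma=1$.

\begin{Theorem}\label{minimax}
Let $n\ge n_0$, $d\ge d_0$, $\delta<1/16$ and $L\le n^\zeta$, and put $\mu=\min\{m,\bar m\}$. Then
\[
\mc R(n,d,\delta,m)\lesssim\Big(\frac{\mu}{\log(2\mu)}\cdot\frac{d\log n+\log(1/\delta)}n\Big)^{1/(2-\gamma)},
\]
and an estimator $\tilde f_{a,b}$ attains this bound. If $L\ge\log^2(2\mu)$, the reverse inequality $\gtrsim$ also holds.
\end{Theorem}

The last condition holds whenever $\nu\le0$, or $2m\le e^{\sqrt{\log n}}$, or $d\ge\log n$.
Under it, the theorem describes three regimes:
\[
\mc R\asymp\begin{cases}
(L/n)^{1/(2-\gamma)},&\nu\le0,\\[3pt]
\big(mL/(n\log(2m))\big)^{1/(2-\gamma)},&\nu>0,\ m\le\bar m,\\[3pt]
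\big(L/(n\log n)\big)^{r/(r+2-\gamma)},&\nu>0,\ m\ge\bar m.
\end{cases}
\]

\begin{proof}
Let $v=\mu L/(n\log(2\mu))$, so that the claimed rate is $v^\kappa$. For $n\ge n_0$,
\begin{equation}\label{arith}
\frac1n\le v\le n^{-(1-\zeta)/3},\qquad \mu v^\nu\gtrsim1\ \text{ if }\mu=\bar m,\qquad \mu v^\nu\lesssim1\ \text{ if }\nu>0 .
\end{equation}
Indeed, $\nu<1$ gives $\bar m\le2(n\log n/L)^{1/2}$, and hence the bounds on $v$. These settle the case $\nu\le0$.
If $\nu>0$, then $\log(2\bar m)\asymp\log n$, so $\mu v^\nu\asymp1$ at $\mu=\bar m$.
Moreover, $\mu v^\nu$ increases with $\mu$, because $\mu/\log(2\mu)$ is non-decreasing on the positive integers.

\medskip\noindent\emph{Step 1: the upper bound.}
Take $a=\lceil c_0L/\log(2\mu)\rceil$ and $b=2\mu a$. Then $b/n\asymp v$ and \eqref{ab} holds.
If $\mu=m$, apply \eqref{up1}.
Otherwise $\mu=\bar m$, and we apply \eqref{up2}. Its last term is of order
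\[
v^{1-1/r}/\mu=v^\kappa/(\mu v^\nu)\lesssim v^\kappa .
\]

\medskip\noindent\emph{Step 2: a lower bound with one minimizer.}
A standard argument of Fano type gives $\mc R\gtrsim(L/n)^\kappa$ for every $\nu$ and $m$. This completes the proof when $\nu\le0$.

Let $\lambda^2=c_1L/n$, with $c_1\le1/4$ to be chosen. Put $A=(B\lambda^\gamma)^\kappa$, $F\equiv W$ and $D=\lfloor d\log(W/A)\rfloor$.
For $n\ge n_0$ we have $A\le W$ and $D\gtrsim d\log n$, uniformly in $c_1$.
For $\theta\in\mathbb F_2^D$, define the loss $A\one\{y\ne\langle\theta,x\rangle\}$ on pairs $(x,y)\in\mathbb F_2^D\times\mathbb F_2$.
Assumption~\ref{A2} holds by Lemma~\ref{entropy}(i).

Under $P_\theta$, let $x$ be uniform and, given $x$, let $y=\langle\theta,x\rangle$ with probability $(1+\lambda)/2$.
Every hypothesis other than $\theta$ has excess risk $A\lambda/2=(B\lambda^2)^\kappa/2$.
Its excess loss has second moment $A^2/2\le B(A\lambda/2)^\gamma$, so Assumption~\ref{A1} holds with one anchor.
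For $\theta\ne0$,
\[
\mathrm{KL}(P_\theta\|P_0)=\frac\lambda2\log\frac{1+\lambda}{1-\lambda}\le2\lambda^2 .
\]

Suppose that an estimator returns $\theta$ with probability at least $1-\delta$ under every $P_\theta$.
Under $P_0$, it returns some $\theta\ne0$ with probability at most $\delta/(2^D-1)$.
The data processing inequality for this $\theta$ gives
\[
2c_1L\ge n\,\mathrm{KL}(P_\theta\|P_0)\ge\frac12\log\frac{2^D-1}\delta-\log2\gtrsim L ,
\]
which is false for small $c_1$.

\medskip\noindent\emph{Step 3: a cycle of minimizers.}
Now let $\nu>0$ and $L\ge\log^2(2\mu)$. Choose a prime $q\in(4\mu,8\mu]$.
With constants $c_2,c_3\in(0,1]$ to be chosen, put
\[
u=c_2v,\qquad \varepsilon=c_3u^\kappa,\qquad A=\frac{\varepsilon\mu}{u(1-2/q)}\le\frac{2\varepsilon\mu}u,\qquad \rho=\frac{2Au^{1/r}}W\le4c_3\mu u^\nu .
\]
By \eqref{arith}, we can fix $c_3$, independently of $c_2$, so that $\rho\le1$ and $c_3^{2-\gamma}\le B/16$.
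Let
\[
D=\Big\lfloor\max\Big\{\frac d{d_0},\ \frac{d\log(1/\rho)}{2\log q}\Big\}\Big\rfloor\ge1 .
\]
Since $q/\rho\ge v^{-\nu}$, \eqref{arith} gives, uniformly in $c_2$,
\begin{equation}\label{Dq}
D\log q\gtrsim d\log(q/\rho)\gtrsim d\log n .
\end{equation}

The sample space consists of $E=\{0,\dots,\mu-1\}\times\mathbb F_q^D\times\mathbb F_q$ and one further point, at which all losses vanish.
We write points of $E$ as $(i,x,y)$ and call $i$ the region. Region indices are read modulo $\mu$.
The hypotheses are the pairs $(j,\theta)\in\{0,\dots,\mu-1\}\times\mathbb F_q^D$. On $E$, their losses are
\[
\ell_{j,\theta}=A(1+w_j-\xi_{j,\theta}),
\]
where
\[
w_j=\frac{(i-j-1)\bmod\mu}{\mu},\qquad \xi_{j,\theta}=\one\{i=j,\ y=\langle\theta,x\rangle\}.
\]
The losses lie in $[0,2A]$, and the sawtooth functions $w_j$ satisfy
\begin{equation}\label{saw}
w_j-w_{j+1}=1/\mu-\one\{i=j+1\}.
\end{equation}

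Set $F=2A\one_E/\rho$. We check Assumption~\ref{A2}.
If the second term attains the maximum defining $D$, then $\log(\mu q^D)\le2D\log q\le d\log(1/\rho)$, and Lemma~\ref{entropy}(i) applies.
Otherwise we use Lemma~\ref{entropy}(ii).
We have $w_j=(i-1)/\mu-j/\mu+\one\{i\le j\}$, and the sets $\{i\le j\}$ have VC dimension at most one.
The sets $\{\xi_{j,\theta}=1\}$ have VC dimension at most $D$.
To see this, take $D+1$ points in one such set. One of their vectors $x$ is a linear combination of the others, so every set of the family containing the other $D$ points contains this point too.

Let $\vartheta=(\vartheta_0,\dots,\vartheta_{\mu-1})\in(\mathbb F_q^D)^\mu$.
The law $P_\vartheta$ gives mass $u$ to $E$, so that $\|F\|_r=W$.
Conditionally on $E$, the pair $(i,x)$ is uniform, $y=\langle\vartheta_i,x\rangle$ with probability $1-1/q$, and otherwise $y$ is uniform on the other $q-1$ values.
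Then $P_\vartheta(w_j\one_E)$ does not depend on $j$, and
\[
P_\vartheta\,\xi_{j,\vartheta_j}=\frac u\mu\Big(1-\frac1q\Big),\qquad P_\vartheta\,\xi_{j,\theta}=\frac u{\mu q}\quad(\theta\ne\vartheta_j).
\]
The second identity holds because $\langle\theta-\vartheta_j,x\rangle$ is uniform and independent of $y-\langle\vartheta_j,x\rangle$ in region $j$.
So the minimizers are the $\mu$ pairs $(j,\vartheta_j)$, and every other hypothesis has excess risk exactly $\varepsilon$.

Let each minimizer be its own anchor. For $\theta\ne\vartheta_j$, let the anchor of $(j,\theta)$ be the minimizer of the \emph{next} region.
By \eqref{saw}, on $E$,
\[
\ell_{j,\theta}-\ell_{j+1,\vartheta_{j+1}}=A\Big(\frac1\mu-\xi_{j,\theta}-\big[\one\{i=j+1\}-\xi_{j+1,\vartheta_{j+1}}\big]\Big).
\]
Both $\xi_{j,\theta}$ and the bracket are indicators of events of probability $u/(\mu q)$. Since $q>4\mu$,
\[
\|\ell_{j,\theta}-\ell_{j+1,\vartheta_{j+1}}\|_2^2\le A^2\Big(\frac{\sqrt u}\mu+2\sqrt{\frac u{\mu q}}\Big)^2\le\frac{4A^2u}{\mu^2}\le\frac{16\varepsilon^2}u\le B\varepsilon^\gamma .
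\]
Thus every $P_\vartheta$ satisfies Assumption~\ref{A1} with $\mu\le m$ anchors.

\medskip\noindent\emph{Step 4: no minimizer can be identified.}
By \eqref{Dq} and $\log q\le3\log(2\mu)$, there is $c_4\in(0,1]$, independent of $c_2$, such that $N=c_4L/\log(2\mu)$ satisfies
\[
4N\log q\le D\log q+\log(1/\delta).
\]
Since $q^D-1\ge q^{D/2}$, this gives $(q^D-1)q^{-2N}\ge\sqrt\delta$.

Now fix $c_2=c_4e^{-1-1/c_4}$.
The number $N_j$ of observations in region $j$ has mean $c_2L/\log(2\mu)$. By \eqref{chernoff},
\[
\PP(N_j\ge N)\le(ec_2/c_4)^N=e^{-L/\log(2\mu)}\le1/(2\mu).
\]
So with probability at least $1/2$, we have $N_j\le N$ for all $j$.

Give $\vartheta$ the uniform prior.
The likelihood factorizes over regions, and one observation changes the posterior odds between two values of $\vartheta_j$ by a factor of at most $(q-1)^2$.
If all $N_j\le N$, then for every pair $(j,\theta)$ the posterior odds against $\vartheta_j=\theta$ are at least $(q^D-1)q^{-2N}\ge\sqrt\delta$.
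The posterior probability that $(j,\theta)$ is not a minimizer is then at least $\sqrt\delta/2$.

Hence, for every estimator, there is a $\vartheta$ under which the excess risk equals $\varepsilon$ with probability at least $\sqrt\delta/4>\delta$.
Since $\varepsilon\asymp v^\kappa$, the proof is complete.
\end{proof}

\begin{Remark}
In these examples, and in the one used for Theorem~\ref{erm}, all losses are at most $F$.
Adding $F-\sup_{g\in\mc G}g$ to every loss leaves the differences unchanged.
So the lower bounds also hold if $F$ is required to equal $\sup_{g\in\mc G}g$, the envelope used by \citet{dinh}.
\end{Remark}

\subsection{The rate of empirical risk minimization}

The next result, proved in the Appendix, shows how far \eqref{old} can be improved without changing the estimator.

\begin{Theorem}\label{erm}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and $d\le n$. Put $\tau=Wn^{-1+1/r}(d^{1-1/r}+\delta^{-1/r})$.
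With probability at least $1-\delta$, every empirical risk minimizer $\hat f_n$ satisfies
\[
\mc E(\hat f_n)\le c_r\,\psi\Big(\frac{d\log(en/d)+\log(e/\delta)}n\Big)+c_r\tau .
\]
If $n\ge n_0$, $d\ge d_0$, $\delta<1/16$ and $L\le n^\zeta$, then for every $m$ the worst-case $(1-\delta)$-quantile of $\mc E(\hat f_n)$, over the problems and laws defining $\mc R$, is $\asymp(L/n)^\kappa+\min\{1,\tau\}$.
\end{Theorem}

\subsection{Comparison to related work}

The table lists exponents $\beta$ of the rate $n^{-\beta}$, ignoring logarithmic factors.

\begin{center}
\begin{tabular}{lccc}
\hline
&exponent&moments&dependence on $1/\delta$\\
\hline
\citet{dinh}&$(1-2\sqrt{d/r})\kappa$&$r>4d$&polynomial\\
ERM (Theorem~\ref{erm})&$\min\{\kappa,1-1/r\}$&$r>1$&polynomial\\
$\tilde f_{a,b}$, uniformly in $m$&$\min\{\kappa,r/(r+2-\gamma)\}$&$r>1$&logarithmic\\
$\tilde f_{a,b}$, fixed $m$&$\kappa$&$r>1$&logarithmic\\
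\hline
\end{tabular}
\end{center}

When $\nu>0$, each exponent is strictly larger than the one above it.
For $\gamma=1$ and $r=2$, the first row does not apply, and the others give $1/2$, $2/3$ and $1$.

For $r\ge2$, the exponent in the second row can be deduced from Lemma~\ref{known}(b) by standard localization, so we regard it as implicit in \citet{cck}.
\citet{basu} and \citet{chang} give sharp maximal inequalities for finite classes under an envelope moment.
Theorem~\ref{erm} belongs to this line of work and serves here as the benchmark.
\citet{ho} extend the multi-scale analysis to generalized Bayesian estimators.
\citet{grunwald} obtain fast rates for unbounded losses under central and witness conditions. The central condition controls the lower tail of the excess loss exponentially, which we do not assume.

Minimizing the largest robustly estimated loss difference is an idea of \citet{audibert}.
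\citet{lecue} and \citet{chinot} developed it with medians of means, and the tournaments of \citet{lugosi} are closely related.
For $b=2a$, our estimator is the one that \citet{oliveira} study for least squares regression over a convex class.
For general losses, \citet{mathieu} obtain a remainder of order $\log(1/\delta)/n$ by a two-step method, assuming fourth moments and a unique minimizer.
\citet{mendelson} obtains finer complexity terms for regression losses, assuming a unique minimizer, norm equivalence and a distance oracle.

For $m=1$, Corollary~\ref{cor} has the form that these works suggest.
Our contribution is the case of several minimizers: the use of asymmetry to exclude cycles, the sharp factor $m/\log(2m)$, its saturation, and the cyclic lower bound.
Lemma~\ref{det}(iii) is an analogue of the classical fact that supermajority voting has no short cycles \citep{nakamura}.

\section{Application: $k$-means clustering with two moments}

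Let $X$ take values in $\mathbb R^p$.
A codebook $C=(y_1,\dots,y_k)\in\mc F=[-\rho,\rho]^{p\times k}$ has loss $\ell(x,C)=\min_j\|x-y_j\|^2$ and distortion $R(C)=\E\ell(X,C)$.

\citet{levrard} proved the rate $1/n$ for bounded sources with a continuous density and a positive definite Hessian at the optimal codebooks.
For unbounded sources, \citet{dinh} obtained exponents below $\frac{r-1}r(1-2\sqrt{k(p+1)/r})$, which requires more than $4k(p+1)$ moments.
With two moments and no curvature assumption, \citet{brownlees} and \citet{klochkov} obtain rates of order $n^{-1/2}$.
With curvature, two moments suffice for a fast rate at high confidence.

\begin{Theorem}
Suppose that $\E\|X\|^2<\infty$ and that $R$ has at most $m$ minimizers on $\mc F$, up to relabeling of the centers.
Suppose also that $R$ grows at least quadratically near each minimizer, as it does when the Hessian there is positive definite.
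Let $\tilde C$ be the estimator of Corollary~\ref{cor} with $d=kp$.
There is a constant $K$, independent of $n$ and $\delta$, such that whenever $b<n$, with probability at least $1-\delta$,
\[
R(\tilde C)-\min_{\mc F}R\le K\,\frac m{\log(2m)}\cdot\frac{kp\log n+\log(1/\delta)}n .
\]
\end{Theorem}

\begin{proof}
Let $G(x)=2(\|x\|+\rho\sqrt p)$. Then
\[
|\ell(x,C)-\ell(x,C')|\le G(x)\max_j\|y_j-y_j'\| .
\]
With $F=2\rho\sqrt p\,G$, the right side is at most $F(x)\|C-C'\|_\infty/(2\rho)$.
A grid with $\lceil1/\epsilon\rceil$ points per coordinate gives Assumption~\ref{A2} with $d=kp$. Assumption~\ref{A3} holds with $r=2$.

Let $\mc F^*$ be the finite set of minimizers.
By local quadratic growth, continuity and compactness, $\mc E(C)\ge\lambda\operatorname{dist}(C,\mc F^*)^2$ on all of $\mc F$ for some $\lambda>0$, where the distance is Euclidean.
Assign each codebook to a nearest minimizer.
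Relabeling does not change the loss, so Assumption~\ref{A1} holds with this $m$, with $\gamma_i=1$ and with $B_i=PG^2/\lambda$.
Corollary~\ref{cor} gives the claim.
\end{proof}

\section{Discussion and future work}

Under the multi-scale Bernstein condition, heavy tails do not reduce the best exponent as long as the number of anchors is fixed.
Their cost appears in the dependence on that number.
When $r(1-\gamma)<2-\gamma$, the effective sample size is divided by $m/\log(2m)$ until $m$ reaches $\bar m$.

Several questions remain open.
The matching lower bound requires $L\ge\log^2(2\mu)$, so we have not determined the rate when $\nu>0$, $d$ and $\delta$ are fixed, and $m$ grows like a power of $n$.
The estimator of Corollary~\ref{cor} needs an upper bound on $m$. For a fixed problem this bound can grow slowly with $n$, at an arbitrarily slowly growing cost, but we do not know whether exact adaptation is possible.
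The lower bounds concern estimators with values in $\mc F$.
Finally, we make no claim that the estimator can be computed efficiently.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{det}]
We have
\[
nT_{a,b}(x)=\max_{|S|\le a}\ \min_{S'\supseteq S,\ |S'|=b}\ \sum_{i\notin S'}x_i .
\]
Indeed, enlarging $S$ cannot lower the minimum, so we may take $|S|=a$.
The minimum then removes the $b-a$ largest remaining entries. All order statistics of the remaining entries are largest when $S$ indexes the $a$ smallest entries of $x$.

Part (i) follows at once.
For (ii), add the coordinates where $x$ and $y$ differ to a maximizing set for $T_{a',b}(y)$.
For (iii), take one set $S'$ of size $b$ that contains a maximizing set for each $x^j$. Then $n\sum_jT_{a,b}(x^j)\le\sum_{i\notin S'}\sum_jx_i^j=0$.
For (iv), given $S$, take $S'\supseteq S\cup S_0$ of size $b$, and note that $|S'\setminus S_0|=a$.
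\end{proof}

\begin{proof}[Proof of Lemma~\ref{single}]
We may assume $\sigma>0$. Put $M=\sigma\sqrt{n/b}$ and $M'=2Mb/a$, so that $n\sigma^2/M'^2=a^2/(4b)$.
By Markov's inequality and \eqref{chernoff}, the probability that at least $a$ of the $X_i$ are below $-M'$ is at most $(ea/(4b))^a\le(a/b)^a$.

Let $Y_i$ be $X_i$ clipped to $[-M',M]$. Since $Y_i\ge X_i-X_i^2/M$, we have $\sum_i\E Y_i\ge\sum_i\E X_i-bM$.
Let $\theta=\log(b/a)\ge\log2$.
The inequality $e^{\theta y}\le1+\theta y+e^\theta y^2$ holds for $y\le1$. Applying it to $y=-Y_i/M'$ gives
\[
\E\exp\Big(-\frac\theta{M'}\sum_i(Y_i-\E Y_i)\Big)\le\exp\Big(\frac ba\cdot\frac{a^2}{4b}\Big)=e^{a/4}.
\]
Hence $\sum_i(Y_i-\E Y_i)\ge-2aM'=-4bM$, except with probability $e^{-2a\theta+a/4}\le(a/b)^a$.

Outside the two exceptional events, every retained entry has $X_i\ge-M'$, and so $X_i\ge Y_i$. Each of the $b$ removed entries has $Y_i\le M$.
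Therefore
\[
nT_{a,b}(X)\ge\sum_iY_i-bM\ge\sum_i\E X_i-6bM .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{young}]
Let $z=\mc E(f)$ and $y=(B_ix)^{1/(2-\gamma_i)}\le\psi(x)$. The left side is at most $Kz^{\gamma_i/2}y^{1-\gamma_i/2}$.
If $z\ge4K^2y$, this is at most $Kz\sqrt{y/z}\le z/2$. Otherwise it is at most $2K^2y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{entropy}]
In case (i), one ball suffices when $\epsilon\ge\rho$, and $|\mc G|$ balls suffice when $\epsilon<\rho$.

In case (ii), two balls suffice if $Q(E)=0$.
Otherwise, cover the constants $s$ and the two classes of indicators at radius $\epsilon/3$ in $L_2(Q(\cdot\mid E))$, using Lemma~\ref{known}(a).
The product of these covers, together with the exceptional loss, covers $\mc G$ at radius $\epsilon A\sqrt{Q(E)}\le\epsilon\|F\|_Q$.
The logarithm of its size is at most $d_0D\log(e/\epsilon)$ for an absolute constant $d_0$.
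\end{proof}

\begin{proof}[Proof of Theorem~\ref{erm}]
\emph{Upper bound.}
Put $\Lambda=\log(en/d)$, $t=\log(e/\delta)$ and $M=W(n/d)^{1/r}$. Then $M(d+t)/n\le c_r\tau$.
We show that with probability at least $1-\delta$,
\begin{equation}\label{ratio}
|(P_n-P)h|\le c_r\|h\|_2\sqrt{(d\Lambda+t)/n}+c_r\tau\qquad\text{for all }h\in\mc H .\tag{A.1}
\end{equation}
If $\hat f_n\in\mc F_i$, then $h=\ell(\hat f_n)-\ell(f_i^*)$ has $P_nh\le0$. So \eqref{ratio} and Lemma~\ref{young} give the stated bound.

Let $Y=F\one_{F>M}$. Then $PY\le Md/n$, and $nPY^2\le M^2d$ if $r>2$.
By Lemma~\ref{known}(d), with probability at least $1-\delta/2$,
\[
\sup_{h\in\mc H}|(P_n-P)h\one_{F>M}|\le(P_n+P)Y\le c_r\tau .
\]

Let $\mc H_\sigma$ be the set of functions $h\one_{F\le M}$, $h\in\mc H$, of $L_2(P)$ norm at most $\sigma$.
Consider a set $E\subseteq\{F\le U\}$ with $0<P(E)\le p$, where $U\le M$ and $p\ge d/n$.
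Conditioning $Q$ on $E$ in Assumption~\ref{A2} shows that $\{h\one_E:h\in\mc H_\sigma\}$ has covering numbers at most $(4e/\epsilon)^{2d}$ relative to the envelope $U\one_E$.
Apply Lemma~\ref{known}(b) with $s=\min\{\max(\sigma,U\sqrt{d/n}),U\sqrt{P(E)}\}$. With $\lambda=\log(enp/d)$, it gives
\[
\E\sup_{h\in\mc H_\sigma}|(P_n-P)h\one_E|\le c\big(\sigma\sqrt{d\lambda/n}+Ud\lambda/n\big).
\]
Let $J=\lceil\log_2\Lambda\rceil$.
For $1\le j\le J$, use this on $\{2^{-j}M<F\le2^{1-j}M\}$ with $p=2^{jr}d/n$, so that $\lambda\le2jr$.
Use it also on $\{F\le2^{-J}M\}$ with $p=1$.
Since $J^3\le c\Lambda$ and $2^{-J}\Lambda\le1$, summing gives
\[
\E\sup_{h\in\mc H_\sigma}|(P_n-P)h|\le c_r\big(\sigma\sqrt{d\Lambda/n}+Md/n\big).
\]

Let $\sigma_l=2^lM\sqrt{d/(n\Lambda)}$, and let $l_0\le c\Lambda$ be the first index $l\ge0$ with $\sigma_l\ge M$.
For $0\le l\le l_0$, apply Lemma~\ref{known}(c) to $\mc H_{\sigma_l}$ with $x=t+l+1$. The failure probabilities sum to at most $\delta/2$.
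Since $M(l+1)/n\le\sigma_l\sqrt{d\Lambda/n}$, we obtain for all these $l$
\[
\sup_{h\in\mc H_{\sigma_l}}|(P_n-P)h|\le c_r\sigma_l\sqrt{(d\Lambda+t)/n}+c_r\tau .
\]
Given $h\in\mc H$, take the smallest $l$ with $h\one_{F\le M}\in\mc H_{\sigma_l}$.
Either $\sigma_l\le2\|h\|_2$, or $l=0$ and $\sigma_0\sqrt{(d\Lambda+t)/n}\le M(d+t)/n$. This proves \eqref{ratio}.

\emph{Worst-case rate.}
The upper estimate follows from the first part and $\mc E\le W$.
The lower estimate $(L/n)^\kappa$ is Step 2 in the proof of Theorem~\ref{minimax}.

For the remaining term, fix an integer $1\le D\le d/d_0$ and $p\in(0,1]$, and put
\[
A=Wp^{-1/r}/2,\qquad \varepsilon=\min\{AD/(2n),\ W/2,\ (B/4)^\kappa\}.
\]
Let $P$ give mass $1-p$ to $0$ and spread mass $p$ uniformly on $E=\{1,\dots,N\}$.
Take the losses $g^*=A\one_E$ and $g_S=g^*+\varepsilon-A\one_S$ for $S\subseteq E$, $|S|\le D$.
With $F=\varepsilon+A\one_E$, Assumption~\ref{A3} holds, and so does Assumption~\ref{A2} by Lemma~\ref{entropy}(ii).
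For large $N$ and all $S$,
\[
P(g_S-g^*)\ge\varepsilon/2,\qquad P(g_S-g^*)^2\le2\varepsilon^2\le B(\varepsilon/2)^\gamma .
\]
So Assumption~\ref{A1} holds with one anchor.

If at least $D$ observations lie in $E$, then some $S$ has $P_n(g_S-g^*)\le\varepsilon-AD/n<0$. Every empirical risk minimizer then has excess risk at least $\varepsilon/2$.
We use two choices of $(D,p)$.
For $D=\lfloor d/d_0\rfloor$ and $p=D/n$, the event has probability at least $1/2$, because an integer mean of a binomial law is also a median. Here $\varepsilon\asymp(d/n)^{1-1/r}$.
For $D=1$ and $p=2\delta/n$, it has probability at least $1-e^{-2\delta}>\delta$. Here $\varepsilon\asymp\min\{1,n^{-1+1/r}\delta^{-1/r}\}$.
Together these give the term $\min\{1,\tau\}$.
\end{proof}

\end{document}
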